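\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{example}{{\it Example}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\ol}{\overline}

\title{The number of positive definite solutions of the conjugate discrete-time Riccati equation with the minus sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the conjugate discrete-time algebraic Riccati equation $X=H-A^H\ol X(I+G\ol X)^{-1}A$, where the coefficients are $n\times n$ and $G,H$ are positive definite. Lin and Chiang showed that it has a unique positive definite solution when two matrices $G_1$ and $H_1$ formed from the coefficients are positive definite. We determine how much of this uniqueness is left without their hypothesis. First, the equation never has more than $2^{n-1}$ isolated positive definite solutions. For $n\geq 2$, every integer from $0$ to $2^{n-1}$ occurs as the exact number of positive definite solutions, and $2^{n-1}$ occurs even when $G_1$ and $H_1$ have only one negative eigenvalue each. Second, the largest possible number of connected components of the set of positive definite solutions is $2^{\Theta(n^2)}$. The lower bound comes from Littlewood--Richardson coefficients. Equations with $2^{n-1}$ such solutions, and equations with $2^{\Omega(n^2)}$ components, exist arbitrarily close to equations that satisfy the hypothesis.
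\end{abstract}

\section{Introduction}

Conjugate discrete-time algebraic Riccati equations are the antilinear counterparts of the Riccati equations of optimal control; see~\cite{LinChiang,Zhou,FanChiang,ChiangFan,Chiang24}. Lin and Chiang~\cite{LinChiang} considered them with both signs. Our subject is the equation with the minus sign,
\begin{equation}\label{eq:X}
X=\mathcal F(X):=H-A^H\ol X(I+G\ol X)^{-1}A,
\end{equation}
where $A\in\mathbb C^{n\times n}$ and $G,H$ are Hermitian positive definite. We call such an $(A,G,H)$ a \emph{triple}, and write $\mathcal S(A,G,H)$ for the set of Hermitian positive definite solutions of~\eqref{eq:X}.

The equation $X=\mathcal F(\mathcal F(X))$ is a standard discrete-time Riccati equation, whose Hermitian coefficients are
\begin{equation}\label{eq:G1H1}
G_1=\ol G-\ol A\,(G^{-1}+\ol H)^{-1}\ol A^H,\qquad
H_1=H-A^H(\ol H^{-1}+G)^{-1}A .
\end{equation}
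It is proved in~\cite[Section 2.2]{LinChiang} that $\mathcal S(A,G,H)$ is a single point if
\begin{equation}\label{eq:hyp}
G_1>0\quad\mbox{and}\quad H_1>0,
\end{equation}
and the convergence of the accelerated iteration for~\eqref{eq:X} in that paper rests on the same hypothesis. For the triple $(aI,I,I)$ with $a>0$ we have $G_1=H_1=(1-a^2/2)I$. Hence
\[
\mathbf c_*:=(\sqrt2\,I,\,I,\,I)
\]
lies on the boundary of the region~\eqref{eq:hyp}.

We ask what can replace uniqueness when~\eqref{eq:hyp} is dropped or slightly weakened. For $n\geq2$ the answer is as follows.
\begin{itemize}
\item[(i)] For every triple, $\mathcal S(A,G,H)$ has at most $2^{n-1}$ isolated points (Theorem~\ref{thm:upper}). No genericity or nonsingularity assumption is needed.
\item[(ii)] Every cardinality $0,1,\dots,2^{n-1}$ occurs in every neighborhood of $\mathbf c_*$, and $2^{n-1}$ occurs there on an open set of triples (Theorem~\ref{thm:all}).
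\item[(iii)] For each $\varepsilon>0$, the cardinality $2^{n-1}$ occurs for a real triple such that $G_1$ and $H_1$ have one negative eigenvalue each, $G_1>-\varepsilon G$, and $H_1>-\varepsilon H$ (Theorem~\ref{thm:real}).
\item[(iv)] The set $\mathcal S(A,G,H)$ has at most $9^{n^2}$ connected components. For all large $n$, every neighborhood of $\mathbf c_*$ contains a triple for which it has at least $2^{n^2/1600}$ (Theorem~\ref{thm:comp}).
\end{itemize}

The later papers~\cite{FanChiang,ChiangFan,Chiang24} treat extremal solutions of the equation with the plus sign. We know of no earlier count of the positive definite solutions of~\eqref{eq:X} when they are not unique. We reduce~\eqref{eq:X} to $W-B^H\ol W^{-1}B=Q$; a related reduction for the plus sign appears in~\cite{Zhou}. The reduced equation and its unconjugated version have been studied for $Q>0$, where uniqueness holds~\cite{FerranteLevy,Chiang16}. Here $Q$ may be indefinite. The unconjugated equation with arbitrary Hermitian $Q$ and nonsingular $B$ describes the fibers, modulo the unitary group, of a moment map studied by Dancer and Swann~\cite[Section 4]{DancerSwann}. They show that there are finitely many solutions at regular values and that there can be infinitely many otherwise. They also observe an infinitesimal form of the signature condition used below.

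Describing the solutions of a Riccati equation by one reference solution and invariant subspaces goes back to Willems~\cite{Willems}; see~\cite{AlpagoFerrante} for the case of a singular Lyapunov operator. Lemma~\ref{lem:param} is a conjugate version of this idea. For the classical continuous-time equation of a controllable system, Shayman~\cite{Shayman} identified the set of all symmetric solutions with a variety of invariant subspaces, which has at most $2^n$ components. By (iv), no bound of the form $2^{O(n)}$ holds for $\mathcal S(A,G,H)$, although by (i) one does hold for its isolated points.

Section~\ref{sec:SP} describes all positive definite solutions. Section~\ref{sec:iso} counts the isolated ones, and Section~\ref{sec:comp} counts components. Two small examples are given in Section~\ref{sec:ex} and closing remarks in Section~\ref{sec:con}. A combinatorial estimate is proved in the Appendix.

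For a Hermitian matrix $K$, the inertia $\In K$ lists the numbers of positive, negative and zero eigenvalues. The signature $\sig K$ is the first of these numbers minus the second. The empty matrix is regarded as nonsingular with signature $0$. A \emph{basis matrix} of a subspace is a matrix whose columns form a basis of it. The distance between two subspaces is the distance between their orthogonal projectors. We repeatedly use the inertia formula of Haynsworth and the Sherman--Morrison--Woodbury formula in the following form.

\begin{lemma}[{\cite[Chapter 1]{Zhang}}]\label{lem:schur}
Let $P_1,P_2$ be nonsingular Hermitian matrices, let $Z$ have compatible size, and put $S_1=P_1-ZP_2^{-1}Z^H$ and $S_2=P_2-Z^HP_1^{-1}Z$. Then
\[
\In S_1+\In P_2=\In S_2+\In P_1 .
\]
In particular, $S_1$ is nonsingular if and only if $S_2$ is, and in that case
\[
S_1^{-1}=P_1^{-1}+P_1^{-1}ZS_2^{-1}Z^HP_1^{-1}.
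\]
\end{lemma}

\section{Solvability properties}\label{sec:SP}

We first pass to an equation with two coefficients, and then describe its solutions by subspaces.

\subsection{An equivalent equation}

For $B\in\mathbb C^{n\times n}$ and Hermitian $Q$, let $\mathcal W(B,Q)$ be the set of positive definite solutions of
\begin{equation}\label{eq:W}
W-B^H\ol W^{-1}B=Q .
\end{equation}

\begin{lemma}\label{lem:red}
For a triple $(A,G,H)$, put
\begin{equation}\label{eq:BQ}
B=AH^{-1},\qquad Q=H^{-1}+\ol G-\ol{AH^{-1}A^H}.
\end{equation}
Then $X\mapsto W=X^{-1}-H^{-1}+Q$ is a homeomorphism of $\mathcal S(A,G,H)$ onto $\mathcal W(B,Q)$.
\end{lemma}

\begin{proof}
Let $X>0$. Apply Lemma~\ref{lem:schur} with $P_1=H$, $P_2=\ol X^{-1}+G$ and $Z=A^H$, for which $S_1=\mathcal F(X)$ and $S_2=\ol W$. It shows that $\mathcal F(X)>0$ if and only if $W>0$, and that in this case
\[
\mathcal F(X)^{-1}=H^{-1}+B^H\ol W^{-1}B .
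\]
Since $X^{-1}=H^{-1}+W-Q$, we have $X=\mathcal F(X)$ if and only if $W\in\mathcal W(B,Q)$. Every $W\in\mathcal W(B,Q)$ satisfies $W-Q\geq0$. It is therefore the image of the positive definite matrix $(H^{-1}+W-Q)^{-1}$, which depends continuously on $W$.
\end{proof}

To go back from a pair $(B,Q)$ to a triple, take $h>0$ and set
\begin{equation}\label{eq:back}
A=hB,\qquad G=\ol Q+hBB^H-h^{-1}I,\qquad H=hI .
\end{equation}
If $G>0$, this is a triple for which~\eqref{eq:BQ} returns $(B,Q)$. Also, substitution in~\eqref{eq:W} gives, for every nonsingular $P$,
\begin{equation}\label{eq:cong}
\mathcal W(P^\top BP,\,P^HQP)=P^H\,\mathcal W(B,Q)\,P .
\end{equation}

\subsection{The positive definite solutions of~\eqref{eq:W}}

Let $R$ be a nonsingular Hermitian matrix with $\nu$ negative eigenvalues, let $M\in\mathbb C^{n\times n}$, and put
\begin{equation}\label{eq:RM}
B=\ol R^{-1}M^H,\qquad Q=R^{-1}-M\ol R^{-1}M^H .
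\end{equation}
Then $R^{-1}$ solves~\eqref{eq:W}. Conversely, if~\eqref{eq:W} has a nonsingular Hermitian solution $W_0$, then~\eqref{eq:RM} holds with $R=W_0^{-1}$ and $M=B^H\ol R$.

Let $\tau$ be the antilinear map $x\mapsto M\ol x$, so that $\tau^2=M\ol M$ is linear. A subspace $\mathcal V\subseteq\mathbb C^n$ is \emph{admissible} if $\tau\mathcal V=\mathcal V$. For a basis matrix $U$ of $\mathcal V$, this means that
\begin{equation}\label{eq:C}
M\ol U=UC\quad\mbox{with $C$ nonsingular}.
\end{equation}

\begin{lemma}\label{lem:param}
For the pair~\eqref{eq:RM}, the set $\mathcal W(B,Q)$ consists exactly of the matrices
\begin{equation}\label{eq:WUK}
W=R^{-1}-UK^{-1}U^H,
\end{equation}
where $U$ is a basis matrix of an admissible subspace $\mathcal V$, the matrix $C$ is given by~\eqref{eq:C}, and $K$ is a nonsingular Hermitian solution of
\begin{equation}\label{eq:stein}
\ol K+C^HKC=\ol{U^HRU}
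\end{equation}
with $\sig K=-\nu$. Here $\mathcal V$ is the range of $R^{-1}-W$.
\end{lemma}

\begin{proof}
Every Hermitian $W$ has the form~\eqref{eq:WUK}, where $U$ is a basis matrix of the range $\mathcal V$ of $R^{-1}-W$ and $K$ is nonsingular and Hermitian. Put $L=K-U^HRU$. Lemma~\ref{lem:schur} gives
\begin{equation}\label{eq:inertia}
\In W+\In K=\In L+\In R .
\end{equation}
Thus $W$ is nonsingular exactly when $L$ is. In that case $W^{-1}=R+RUL^{-1}U^HR$, and so
\begin{equation}\label{eq:res}
W-B^H\ol W^{-1}B-Q=-UK^{-1}U^H-(M\ol U)\,\ol L^{-1}(M\ol U)^H .
\end{equation}

Suppose that~\eqref{eq:res} vanishes. Then $\mathcal V$ lies in the range of $M\ol U$, whose dimension is at most $\dim\mathcal V$. Hence~\eqref{eq:C} holds, and $K^{-1}=-C\ol L^{-1}C^H$. Equivalently, $\ol L=-C^HKC$, which is~\eqref{eq:stein}. Conversely, \eqref{eq:C} and~\eqref{eq:stein} imply that $L$ is nonsingular and that~\eqref{eq:res} vanishes.

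For such a solution, $\sig L=-\sig K$. By~\eqref{eq:inertia}, $\sig W=n-2\nu-2\sig K$. Therefore $W>0$ if and only if $\sig K=-\nu$.
\end{proof}

When the spectral radius $\rho(M\ol M)$ is less than $1$, the unknown $K$ can be eliminated.

\begin{corollary}\label{cor:param}
Suppose in addition that $\rho(M\ol M)<1$ and that
\begin{equation}\label{eq:Sigma}
\ol\Sigma+M^H\Sigma M=\ol R
\end{equation}
for a Hermitian $\Sigma$. Then $\mathcal W(B,Q)$ is homeomorphic, through~\eqref{eq:WUK} with $K=U^H\Sigma U$, to the set of admissible subspaces for which $U^H\Sigma U$ is nonsingular with signature $-\nu$.
\end{corollary}

\begin{proof}
Multiplying~\eqref{eq:Sigma} by $U^\top$ on the left and $\ol U$ on the right shows that $U^H\Sigma U$ solves~\eqref{eq:stein}. The difference $Y$ of two solutions satisfies $\ol Y=-C^HYC$, and hence $Y=(C\ol C)^HY(C\ol C)$. Since $M\ol MU=UC\ol C$, we have $\rho(C\ol C)<1$, so $Y=0$. Lemma~\ref{lem:param} now shows that $\mathcal V\mapsto W$ is a continuous bijection. Its inverse is continuous because $\mathcal V$ is the range of the projector $(R^{-1}-W)\Sigma$.
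\end{proof}

This gives a way to prescribe the solution set. Let $E\in\mathbb R^{n\times n}$, and let $\Sigma$ be a Hermitian matrix such that $\Sigma+\ol\Sigma$ is nonsingular with $\nu$ negative eigenvalues. Define $\mathcal I(\Sigma,E)$ to be the set of $E$-invariant subspaces of $\mathbb R^n$ such that, for a real basis matrix $U$, the matrix $U^\top\Sigma U$ is nonsingular with signature $-\nu$.

\begin{theorem}\label{thm:model}
For $\Sigma$ and $E$ as above, every neighborhood of $\mathbf c_*$ contains a triple for which $\mathcal S(A,G,H)$ is homeomorphic to $\mathcal I(\Sigma,E)$.
\end{theorem}

\begin{proof}
Put $M=(1-\varepsilon)I+\varepsilon^2E$ with $\varepsilon>0$ small. The eigenvalues of $M$ have positive real part and modulus less than $1$. Hence $M$ is the principal square root of $M^2=\tau^2$, and is a polynomial in $M^2$. An admissible $\mathcal V$ therefore satisfies $M\mathcal V=\mathcal V=M\ol{\mathcal V}$, so $\mathcal V=\ol{\mathcal V}$. It follows that the admissible subspaces are exactly the complexifications of the $E$-invariant subspaces of $\mathbb R^n$.

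Define $R$ by~\eqref{eq:Sigma} and $(B,Q)$ by~\eqref{eq:RM}. As $\varepsilon\to0$, we have $R\to R_0:=\Sigma+\ol\Sigma$ and $(B,Q)\to(R_0^{-1},0)$. For small $\varepsilon$, the matrix $R$ has the inertia of $R_0$, and Corollary~\ref{cor:param} shows that $\mathcal W(B,Q)$ is homeomorphic to $\mathcal I(\Sigma,E)$.

Since $R_0$ is real symmetric and nonsingular, there is a complex matrix $P$ with $P^\top R_0^{-1}P=\sqrt2\,I$. Apply~\eqref{eq:back} with $h=1$ to $(P^\top BP,P^HQP)$. The resulting $(A,G,H)$ tends to $\mathbf c_*$, so $G>0$ for small $\varepsilon$. The assertion follows from~\eqref{eq:cong} and Lemma~\ref{lem:red}.
\end{proof}

\section{The number of isolated solutions}\label{sec:iso}

\subsection{The upper bound}

For an admissible $\mathcal V$, let $\chi_{\mathcal V}$ be the characteristic polynomial of $\tau^2$ restricted to $\mathcal V$. The next lemma is an antilinear form of a familiar fact about isolated invariant subspaces; compare~\cite[Chapter 14]{GLR}.

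\begin{lemma}\label{lem:deform}
Let $\mathcal V\neq\mathcal V'$ be admissible subspaces with $\chi_{\mathcal V}=\chi_{\mathcal V'}$. Then there is a linear map $\Phi:\mathcal V\to\mathcal V'$ such that, for all real $t\neq0$, the subspace $\mathcal V_t=\{v+t\Phi v: v\in\mathcal V\}$ satisfies $\tau\mathcal V_t\subseteq\mathcal V_t$ and $\mathcal V_t\neq\mathcal V$.
\end{lemma}

\begin{proof}
Let $\mathcal N=\mathcal V\cap\mathcal V'$. The map $\tau$ induces antilinear bijections $\tau_1$ and $\tau_2$ of the nonzero spaces $\mathcal V/\mathcal N$ and $\mathcal V'/\mathcal N$. Their squares have the same characteristic polynomial, and hence a common eigenvalue. So there is a nonzero linear map $Z:\mathcal V/\mathcal N\to\mathcal V'/\mathcal N$ with $Z\tau_1^2=\tau_2^2Z$.

The map $Z'=\tau_2^{-1}Z\tau_1$ is linear and satisfies $Z\tau_1=\tau_2Z'$ and $Z'\tau_1=\tau_2Z$. As $\tau_2$ is antilinear, both $\phi=Z+Z'$ and $\phi=i(Z-Z')$ satisfy $\phi\tau_1=\tau_2\phi$. At least one of them is nonzero. Lift it to a linear map $\Phi:\mathcal V\to\mathcal V'$ that vanishes on $\mathcal N$. Then $\mathcal N\subseteq\mathcal V_t$, and
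\[
\tau(v+t\Phi v)-(\tau v+t\Phi\tau v)\in\mathcal N\qquad(v\in\mathcal V),
\]
so $\tau\mathcal V_t\subseteq\mathcal V_t$. Some $\Phi v$ lies in $\mathcal V'\setminus\mathcal N$, and hence outside $\mathcal V$. Thus $\mathcal V_t\neq\mathcal V$ for $t\neq0$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $A\in\mathbb C^{n\times n}$ and $G,H>0$, equation~\eqref{eq:X} has at most $2^{n-1}$ isolated positive definite solutions.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:red} it suffices to consider $\mathcal W(B,Q)$, which we may assume contains a point $W_0$. Apply Lemma~\ref{lem:param} with $R=W_0^{-1}$, so that $\nu=0$. Let $W$ be an isolated point, with associated $\mathcal V$, $U$, $C$ and $K$.

First, $K$ is nonsingular with signature $0$. Hence $\dim\mathcal V$ is even.

Second, the real-linear operator $Y\mapsto\ol Y+C^HYC$ on Hermitian matrices is invertible. Indeed, if $Y\neq0$ were in its kernel, then $K+tY$ would solve~\eqref{eq:stein} and have the inertia of $K$ for small real $t$. This would give other points of $\mathcal W(B,Q)$ tending to $W$. In particular, $W$ is the only point of $\mathcal W(B,Q)$ whose subspace is $\mathcal V$.

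Third, no other admissible subspace has characteristic polynomial $\chi_{\mathcal V}$. Otherwise, take $\Phi$ from Lemma~\ref{lem:deform}. For small real $t$, the matrix $U_t=U+t\Phi U$ is a basis matrix of $\mathcal V_t$, and $M\ol U_t=U_tC_t$ with $C_t\to C$ as $t\to0$. Thus $C_t$ is nonsingular. By the second step, equation~\eqref{eq:stein} for $(U_t,C_t)$ has a Hermitian solution $K_t$ that tends to $K$, and so has the inertia of $K$. The corresponding points $W_t\in\mathcal W(B,Q)$ tend to $W$. They differ from $W$ for $t\neq0$ because $\mathcal V_t\neq\mathcal V$. This is a contradiction.

Consequently, $W\mapsto\chi_{\mathcal V}$ maps the isolated points injectively into the monic divisors of $\det(zI-M\ol M)$ of even degree. Each such divisor comes from an even subset of the $n$ roots, listed with multiplicity, and there are $2^{n-1}$ even subsets.
\end{proof}

\subsection{Sharpness of the bound}

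For $J\subseteq\{1,\dots,n\}$, let $\Sigma_J$ denote the principal submatrix of $\Sigma$ indexed by $J$. Let $e$ denote a vector of ones.

\begin{lemma}\label{lem:angles}
Let $\theta_1,\dots,\theta_n\in(0,\pi/2)$. Let $\Sigma$ have diagonal entries $\tan\theta_j$, with all entries above the diagonal equal to $i$ and all entries below it equal to $-i$. Then $\Sigma_J$ is nonsingular with signature $0$ if and only if $|J|$ is even and $\theta(J):=\sum_{j\in J}\theta_j<\pi/2$.
\end{lemma}

\begin{proof}
Only nonempty $J$ of even size need consideration. For $t\in[0,1]$, let $\Sigma_J(t)$ be obtained by replacing each $\theta_j$ with $t\theta_j$. The function $x\mapsto\det(\Sigma_J(t)+xee^\top)$ is affine, and the matrix is triangular at $x=\pm i$. Averaging these two values and using $\tan\theta+i=i\exp(-i\theta)/\cos\theta$, we find
\[
\det\Sigma_J(t)=\operatorname{Re}\prod_{j\in J}(\tan t\theta_j+i)
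=\frac{(-1)^{|J|/2}\cos(t\theta(J))}{\prod_{j\in J}\cos t\theta_j}.
\]
The matrix $\Sigma_J(0)$ is nonsingular and equal to minus its conjugate, so its signature is $0$. If $\theta(J)<\pi/2$, the determinant does not vanish on $[0,1]$, and the inertia is constant. Otherwise, let $t_0\leq1$ be its first zero. The ordered eigenvalues are nondecreasing in $t$, so a negative eigenvalue reaches zero at $t_0$. Then $\Sigma_J(1)$ has fewer than $|J|/2$ negative eigenvalues.
\end{proof}

\begin{theorem}\label{thm:all}
Let $n\geq2$, and let $\mathcal U$ be a neighborhood of $\mathbf c_*$ in the set of triples.
\begin{itemize}
\item[\rm(a)] For each integer $N$ with $0\leq N\leq2^{n-1}$, there is a triple in $\mathcal U$ for which~\eqref{eq:X} has exactly $N$ positive definite solutions.
\item[\rm(b)] For $N=2^{n-1}$, this holds for all triples in a nonempty open subset of $\mathcal U$.
\end{itemize}
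\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:model}, it suffices to find $(\Sigma,E)$ such that $\mathcal I(\Sigma,E)$ has $N$ points.

For $N=0$, take $\Sigma=\operatorname{diag}(1,\dots,1,-1)$, so that $\nu=1$, and let $E$ be one upper triangular Jordan block. Its invariant subspaces are spanned by the first $j$ coordinate vectors, $0\leq j\leq n$. The signature on each of them is nonnegative, so $\mathcal I(\Sigma,E)$ is empty.

For $N\geq1$, put $w_j=2^n+2^{j-1}$ for $j=1,\dots,n$. The subset sums of these numbers are distinct, since they are distinct modulo $2^n$. List the sums over even subsets as $0=s_1<s_2<\dots<s_{2^{n-1}}$, and put $s_{2^{n-1}+1}=s_{2^{n-1}}+1$. Since $s_{N+1}\geq s_2>2^{n+1}>w_j$, the angles
\[
\theta_j=\frac{\pi w_j}{2s_{N+1}}
\]
lie in $(0,\pi/2)$. Take $\Sigma$ from Lemma~\ref{lem:angles}, so that $\nu=0$, and let $E=\operatorname{diag}(1,\dots,n)$. The $E$-invariant subspaces are the coordinate subspaces. By Lemma~\ref{lem:angles}, exactly $N$ of them belong to $\mathcal I(\Sigma,E)$.

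(b) Since~\eqref{eq:BQ} and the transformation in~\eqref{eq:cong} are continuous, it suffices to perturb the pair~\eqref{eq:RM} used in (a) for $N=2^{n-1}$. For that pair, $R>0$ and $M$ is diagonal with distinct entries in $(0,1)$.

The derivative of the left side of~\eqref{eq:W} at $W_0=R^{-1}$ is $Y\mapsto Y+M\ol YM^H$. It is invertible because $\|M\|_2<1$. By the implicit function theorem, nearby pairs have a solution $W_0>0$ that depends continuously on the pair. The matrices $R=W_0^{-1}$ and $M=B^H\ol R$, and the unique solution $\Sigma$ of~\eqref{eq:Sigma}, are then continuous as well.

The matrices $M\ol M$ and $\ol MM$ have the same characteristic polynomial, which is therefore real. So the eigenvalues of $\tau^2$ remain simple and in $(0,1)$. As $\tau$ commutes with $\tau^2$, it maps each eigenline onto itself. The admissible subspaces are thus the $2^n$ sums of eigenlines, and they vary continuously. On those of even dimension, $U^H\Sigma U$ remains nonsingular with signature $0$, which is impossible in odd dimension. Corollary~\ref{cor:param} gives exactly $2^{n-1}$ solutions.
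\end{proof}

The next result shows that the maximum is already reached when each inequality in~\eqref{eq:hyp} fails in a single direction.

\begin{theorem}\label{thm:real}
Let $n\geq2$ and $\varepsilon>0$. There is a real triple such that
\begin{itemize}
\item[\rm(a)] equation~\eqref{eq:X} has exactly $2^{n-1}$ positive definite solutions, all of them real;
\item[\rm(b)] each of $G_1$ and $H_1$ has $n-1$ positive eigenvalues and one negative eigenvalue;
\item[\rm(c)] $G_1>-\varepsilon G$ and $H_1>-\varepsilon H$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mu\in\mathbb R^n$ have distinct entries in $(0,1)$, let $\delta>0$, and put
\begin{equation}\label{eq:cauchy}
M=\operatorname{diag}(\mu),\qquad R=ee^\top+\delta I,\qquad
\Sigma=\left[\frac{R_{jk}}{1+\mu_j\mu_k}\right]_{j,k=1}^n .
\end{equation}
Then~\eqref{eq:Sigma} holds, $\nu=0$, and the admissible subspaces are the coordinate subspaces. In the limit $\delta=0$, Cauchy's determinant formula gives
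\[
\det\Sigma_J=(-1)^{|J|(|J|-1)/2}\,
\frac{\prod_{j,k\in J,\ j<k}(\mu_j-\mu_k)^2}{\prod_{j,k\in J}(1+\mu_j\mu_k)} .
\]
These signs persist for small $\delta>0$. The ratios of consecutive leading principal minors of $\Sigma_J$ then alternate in sign. Hence $\Sigma_J$ is nonsingular with signature $0$ for every $J$ of even size. By Corollary~\ref{cor:param}, the pair~\eqref{eq:RM} has exactly $2^{n-1}$ positive definite solutions, and they are real.

By Lemma~\ref{lem:schur}, the matrix $Q=R^{-1}-MR^{-1}M$ has the same inertia as
\[
R-MRM=ee^\top+\delta(I-M^2)-\mu\mu^\top .
\]
This form is positive definite on $\mu^\perp$. For small $\delta$, it is negative on a fixed vector that is orthogonal to $e$ but not to $\mu$. Fix such a $\delta$. Then $Q$ has $n-1$ positive eigenvalues and one negative eigenvalue.

Define $(A,G,H)$ by~\eqref{eq:back} and let $h\to\infty$. Since $B$ is nonsingular, $G/h\to BB^\top>0$. Thus $G>0$ for large $h$, and (a) follows from Lemma~\ref{lem:red}. From~\eqref{eq:G1H1} and Lemma~\ref{lem:schur} we obtain
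\begin{align*}
H_1&=(h^{-1}I+B^\top Q^{-1}B)^{-1}\ \longrightarrow\ B^{-1}QB^{-\top},\\
G_1&=Q-h^{-1}I+B(h^{-1}I+G)^{-1}B^\top\ \longrightarrow\ Q .
\end{align*}
This proves (b) for large $h$. It also proves (c), because $G_1$ and $H_1$ stay bounded while the least eigenvalues of $G$ and $H$ tend to infinity.
\end{proof}

\section{The number of connected components}\label{sec:comp}

We now show that Theorem~\ref{thm:upper} is far from true for connected components. The idea is to make the solution set map onto an intersection of three matrix balls, and then to shrink these balls toward three Schubert varieties.

Let $\Gr(k,d)$ be the Grassmannian of $k$-dimensional subspaces of $\mathbb C^d$. Let $F$ be a Hermitian form on $\mathbb C^d$ with $k$ negative and $d-k$ positive eigenvalues. The \emph{ball} $\mathcal B(F)$ is the set of $V\in\Gr(k,d)$ on which $F$ is negative definite. In suitable coordinates, it consists of the graphs of the matrices of spectral norm less than $1$.

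\begin{lemma}\label{lem:balls}
Let $\mathcal B(F_1),\mathcal B(F_2),\mathcal B(F_3)$ be balls in $\Gr(k,d)$, and let $n\geq6d$. There exist $\Sigma,E\in\mathbb R^{n\times n}$, with $\Sigma$ symmetric and nonsingular, and a continuous surjection
\[
\mathcal I(\Sigma,E)\longrightarrow\mathcal B(F_1)\cap\mathcal B(F_2)\cap\mathcal B(F_3).
\]
\end{lemma}

\begin{proof}
For $x=(x_1,x_2,x_3)\in\mathbb C^{3d}$, put
\[
F(x)=F_1(x_1)+F_2(x_2)+F_3(x_3),\qquad Dx=(x_2,x_3,0).
\]
Identify $\mathbb R^n$ with $\mathbb C^{3d}\oplus\mathbb R^{n-6d}$ as a real vector space. Let $\Sigma$ be the matrix of the real quadratic form $F(x)+\|y\|_2^2$, so that $\nu=6k$. Let $E(x,y)=(ix+Dx,0)$.

The semisimple and nilpotent parts of $E$ are $(x,y)\mapsto(ix,0)$ and $(x,y)\mapsto(Dx,0)$, and both are real polynomials in $E$. Hence the $E$-invariant subspaces are the direct sums of a complex $D$-invariant subspace of $\mathbb C^{3d}$ and a subspace of $\mathbb R^{n-6d}$. A restriction of $\Sigma$ has at most $6k$ negative eigenvalues. It is therefore nonsingular with signature $-6k$ exactly when it is negative definite of size $6k$. So $\mathcal I(\Sigma,E)$ is the set of complex $D$-invariant subspaces $\mathcal V\subseteq\mathbb C^{3d}$ of complex dimension $3k$ on which $F$ is negative definite.

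Fix such a $\mathcal V$ and put $\mathcal V_j=\mathcal V\cap\ker D^j$ for $j=0,1,2,3$. Write $\mathcal V_1=V\oplus0\oplus0$. The form $F_1$ is negative definite on $V$, so $\dim V\leq k$. For $x\in\mathcal V_j$ with $j\geq1$, we have $D^{j-1}x=(x_j,0,0)\in\mathcal V_1$. Hence $x\mapsto x_j$ maps $\mathcal V_j$ into $V$ with kernel $\mathcal V_{j-1}$. Since $\dim\mathcal V_3=3k$, it follows that $\dim V=k$, that $\dim\mathcal V_j=jk$, and that all three maps are onto $V$.

We claim that $F_j$ is also negative definite on $V$ for $j=2,3$. On $\ker D^{j-1}$, the form $F$ is nondegenerate and has exactly $(j-1)k=\dim\mathcal V_{j-1}$ negative eigenvalues. It is therefore positive definite on the $F$-orthogonal complement of $\mathcal V_{j-1}$ in $\ker D^{j-1}$. Given $v\in V\setminus\{0\}$, choose $x\in\mathcal V_j$ with $x_j=v$. Let $x'\in\ker D^{j-1}$ be obtained from $x$ by replacing $x_j$ with $0$. After subtracting a vector of $\mathcal V_{j-1}$ from $x$, we may assume that $x'$ lies in that complement. Then
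\[
0>F(x)=F(x')+F_j(v)\geq F_j(v),
\]
as claimed.

Thus $\mathcal V\mapsto V$ maps into the intersection of the three balls. It is continuous, since $V$ is the image of $\mathcal V$ under $x\mapsto x_3$ and has constant dimension. It is onto, since every $V$ in the intersection is the image of $V\oplus V\oplus V$.
\end{proof}

We next recall what is needed from Schubert calculus. Fix an ordered basis $f_1,\dots,f_d$ of $\mathbb C^d$, with coordinates $\xi_1,\dots,\xi_d$, and a $k$-element set $J\subseteq\{1,\dots,d\}$. The \emph{Schubert cell} consists of the subspaces given by equations of the form
\begin{equation}\label{eq:cell}
\xi_l=\sum_{j\in J,\ j>l}z_{lj}\xi_j\qquad(l\notin J).
\end{equation}
Its closure, the \emph{Schubert variety}, consists of the $V\in\Gr(k,d)$ with
\begin{equation}\label{eq:variety}
\dim\bigl(V\cap\operatorname{span}(f_1,\dots,f_p)\bigr)\geq|J\cap\{1,\dots,p\}|\qquad(p=1,\dots,d).
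\end{equation}
Let $\alpha,\beta,\gamma$ be partitions with at most $k$ parts, each at most $d-k$, such that $|\gamma|=|\alpha|+|\beta|$. Let $c_{\alpha\beta}^{\gamma}$ be their Littlewood--Richardson coefficient. Then there are three Schubert varieties in $\Gr(k,d)$, taken with respect to three general bases, that meet in exactly $c_{\alpha\beta}^{\gamma}$ points, and each of these points lies in all three cells. This is the multiplication rule for Schubert classes~\cite[Section 9.4]{Fulton} combined with Kleiman's transversality theorem~\cite{Kleiman}.

\begin{lemma}\label{lem:schubert}
For $\alpha,\beta,\gamma$ as above, there are three balls in $\Gr(k,d)$ whose intersection has at least $c_{\alpha\beta}^{\gamma}$ connected components.
\end{lemma}

\begin{proof}
To a basis and a set $J$, associate the Hermitian forms
\[
F^{(t)}(\xi)=\sum_{l\notin J}t^{2l}|\xi_l|^2-\sum_{j\in J}t^{2j}|\xi_j|^2\qquad(t\geq1).
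\]
Their balls have two properties.

First, each point of the Schubert cell lies in $\mathcal B(F^{(t)})$ for all large $t$. Indeed, put $z_{lj}=0$ for $l>j$. The subspace~\eqref{eq:cell} lies in the ball when the matrix $[t^{l-j}z_{lj}]$ has spectral norm less than $1$, and this matrix tends to $0$.

Second, suppose that $V_t\in\mathcal B(F^{(t)})$ and $V_t\to V$ along a sequence $t\to\infty$. Then $V$ lies in the Schubert variety. To see this, fix $p$. The vectors of $V_t$ with $\xi_j=0$ for all $j\in J$, $j>p$, form a subspace of dimension at least $|J\cap\{1,\dots,p\}|$. On this subspace, the inequality $F^{(t)}\leq0$ implies
\[
\sum_{l>p}|\xi_l|^2\leq t^{-2}\sum_{j\leq p}|\xi_j|^2 .
\]
A subsequence of these subspaces converges. Its limit lies in $V\cap\operatorname{span}(f_1,\dots,f_p)$, which proves~\eqref{eq:variety}.

Now take the three Schubert varieties described before the lemma, and choose disjoint open neighborhoods of their $c_{\alpha\beta}^{\gamma}$ common points. By the second property and the compactness of $\Gr(k,d)$, the intersection of the three associated balls lies in the union of these neighborhoods for large $t$. By the first property, it meets each of them.
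\end{proof}

The exponential size of the largest Littlewood--Richardson coefficients is known; see~\cite{PPY}. We need a version in which the partitions fit in a given rectangle. Its proof, a standard comparison of dimensions, is in the Appendix.

\begin{lemma}\label{lem:LR}
Let $m\geq2$ and $\alpha=(m-1,m-2,\dots,0)$. There is a partition $\gamma$ of $2|\alpha|$ with at most $m$ parts, each at most $2m$, such that
\[
c_{\alpha\alpha}^{\gamma}\geq8^{-m}(4/3)^{m(m-1)/2}.
\]
\end{lemma}

Together, these lemmas determine the largest number of components up to a constant factor in the exponent.

\begin{theorem}\label{thm:comp}
\begin{itemize}
\item[\rm(a)] For all $A\in\mathbb C^{n\times n}$ and $G,H>0$, the set $\mathcal S(A,G,H)$ has at most $9^{n^2}$ connected components.
\item[\rm(b)] Let $m=\lfloor n/18\rfloor\geq2$. Every neighborhood of $\mathbf c_*$ contains a triple for which $\mathcal S(A,G,H)$ has at least $8^{-m}(4/3)^{m(m-1)/2}$ connected components. This number exceeds $2^{n^2/1600}$ for all sufficiently large $n$.
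\end{itemize}
\end{theorem}

\begin{proof}
(a) A subset of $\mathbb R^q$ defined by polynomial equations of degree at most $2$ has at most $2\cdot3^{q-1}$ components~\cite[Theorem 2]{Milnor}. Apply this, with $q=2n^2$, to the set of pairs of Hermitian matrices $(Y,Z)$ such that
\[
YZ=I,\qquad Y^2-B^H\ol Z^{\,2}B=Q .
\]
The continuous map $(Y,Z)\mapsto Y^2$ takes this set onto $\mathcal W(B,Q)$. Part (a) now follows from Lemma~\ref{lem:red}.

(b) Take $k=m$ and $d=3m$, so that $6d\leq n$. By Lemmas~\ref{lem:schubert} and~\ref{lem:LR}, some intersection of three balls in $\Gr(k,d)$ has at least the stated number of components. By Lemma~\ref{lem:balls}, so does some $\mathcal I(\Sigma,E)$, and Theorem~\ref{thm:model} supplies the triple. The binary logarithm of the bound is
\[
\frac{\log_2(4/3)}{648}\,n^2-O(n),
\]
and $\log_2(4/3)>0.41>648/1600$.
\end{proof}

\section{Examples}\label{sec:ex}

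The following two examples can be checked in exact arithmetic.

\begin{example}\rm
Let $n=2$, $G=I$, and
\[
A=\begin{bmatrix}8&6\\36&24\end{bmatrix},\qquad
H=\begin{bmatrix}1185&792\\792&538\end{bmatrix}.
\]
Substitution shows that $\operatorname{diag}(3,7)$ and $\operatorname{diag}(1,8)$ both solve~\eqref{eq:X}. At either solution, the derivative of $X-\mathcal F(X)$ is $Y\mapsto Y+T^\top\ol YT$, where $T=(I+X)^{-1}A$. The two values of $\det T$ are $-3/4$ and $-4/3$, so $T$ has real eigenvalues $t_1,t_2$. The eigenvalues of the derivative are $1+t_1^2$, $1+t_2^2$ and $1\pm\det T$, and none of them is zero. Both solutions are therefore isolated, and the bound of Theorem~\ref{thm:upper} is attained.
\end{example}

\begin{example}\rm
Let $n=3$ and $\mu=(\frac14,\frac12,\frac34)^\top$ in~\eqref{eq:cauchy}, and form a triple by~\eqref{eq:RM} and~\eqref{eq:back} with $h$ large. The set $J=\emptyset$ always gives a positive definite solution. The set $J=\{j,k\}$ gives one exactly when $\det\Sigma_J<0$, that is, when
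\[
\sqrt{2\delta+\delta^2}<\frac{|\mu_j-\mu_k|}{1+\mu_j\mu_k}.
\]
The right side takes the values $8/19$, $2/9$ and $2/11$. As $\delta$ decreases, the number of positive definite solutions therefore runs through $1,2,3,4$. It equals $4$ for $\delta=1/100$.
\end{example}

\section{Conclusion}\label{sec:con}

Without the hypothesis $G_1,H_1>0$, the uniqueness theorem of~\cite{LinChiang} for~\eqref{eq:X} is replaced by the bound $2^{n-1}$ on isolated positive definite solutions. For $n\geq2$ this bound cannot be lowered, either near $\mathbf c_*$ or when $G_1$ and $H_1$ have one negative eigenvalue each. The number of connected components can be much larger, and its maximum is $2^{\Theta(n^2)}$. We have not determined the constant in this exponent, nor how the maximum depends on the inertia of $G_1$ and $H_1$.

\section*{Appendix}

\subsection*{The proof of Lemma~\ref{lem:LR}}

\begin{proof}
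Let $s_\gamma$ denote the Schur polynomial in $m$ variables, and put $q=m(m-1)/2$. We use the standard identities (see~\cite{Fulton})
\[
s_\alpha^2=\sum_\gamma c_{\alpha\alpha}^{\gamma}s_\gamma,\qquad
s_\gamma(1,\dots,1)=\prod_{j<l}\left(1+\frac{\gamma_j-\gamma_l}{l-j}\right),
\]
where $\gamma$ has at most $m$ parts. In particular, $s_\alpha(1,\dots,1)=2^q$.

Every $\gamma$ that occurs in the sum is dominated by $2\alpha$. That is, the partial sums of $\gamma$ are at most those of $2\alpha$, and the totals agree. Hence $\gamma_1\leq2m$, and at most $\binom{3m}{m}\leq8^m$ partitions occur.

For such a $\gamma$, write
\[
\sum_{j<l}\frac{\gamma_j-\gamma_l}{l-j}=\sum_{j=1}^m a_j\gamma_j,\qquad
a_j=\sum_{l\neq j}\frac1{l-j}.
\]
Since $a_j-a_{j+1}=1/j+1/(m-j)>0$, summation by parts shows that this sum is at most its value for $\gamma=2\alpha$, which is $2q$. The arithmetic--geometric mean inequality now gives $s_\gamma(1,\dots,1)\leq3^q$. Evaluating the expansion of $s_\alpha^2$ at $(1,\dots,1)$, we obtain
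\[
4^q\leq8^m\,3^q\max_\gamma c_{\alpha\alpha}^{\gamma},
\]
which is the assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AlpagoFerrante}
D.~Alpago and A.~Ferrante.
\newblock Families of solutions of algebraic Riccati equations.
\newblock arXiv:1801.09557, 2018.

\bibitem{Chiang16}
C.-Y. Chiang.
\newblock On a class of nonlinear matrix equations $X\pm A^Hf(X)^{-1}A=Q$.
\newblock arXiv:1602.02199, 2016.

\bibitem{Chiang24}
C.-Y. Chiang.
\newblock On the existence of extremal solutions for the conjugate discrete-time Riccati equation.
\newblock arXiv:2411.01546, 2024.

\bibitem{ChiangFan}
C.-Y. Chiang and H.-Y. Fan.
\newblock Inheritance properties of the conjugate discrete-time algebraic Riccati equation.
\newblock {\em Linear Algebra Appl.}, 683:71--97, 2024.

\bibitem{DancerSwann}
A.~Dancer and A.~Swann.
\newblock Non-Abelian cut constructions and hyperk\"ahler modifications.
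\newblock arXiv:1002.1837, 2010.

\bibitem{FanChiang}
H.-Y. Fan and C.-Y. Chiang.
\newblock On the maximal solution of the conjugate discrete-time algebraic Riccati equation.
\newblock {\em Appl. Math. Lett.}, 135:108438, 2023.

\bibitem{FerranteLevy}
A.~Ferrante and B.~C. Levy.
\newblock Hermitian solutions of the equation $X=Q+NX^{-1}N^*$.
\newblock {\em Linear Algebra Appl.}, 247:359--373, 1996.

\bibitem{Fulton}
W.~Fulton.
\newblock {\em Young Tableaux}.
\newblock Cambridge University Press, Cambridge, 1997.

\bibitem{GLR}
I.~Gohberg, P.~Lancaster, and L.~Rodman.
\newblock {\em Invariant Subspaces of Matrices with Applications}.
\newblock Wiley, New York, 1986.

\bibitem{Kleiman}
S.~L. Kleiman.
\newblock The transversality of a general translate.
\newblock {\em Compositio Math.}, 28:287--297, 1974.

\bibitem{LinChiang}
M.~M. Lin and C.-Y. Chiang.
\newblock An accelerated technique for solving one type of discrete-time algebraic Riccati equations.
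\newblock arXiv:1706.02478, 2017.

\bibitem{Milnor}
J.~Milnor.
\newblock On the Betti numbers of real varieties.
\newblock {\em Proc. Amer. Math. Soc.}, 15:275--280, 1964.

\bibitem{PPY}
I.~Pak, G.~Panova, and D.~Yeliussizov.
\newblock On the largest Kronecker and Littlewood--Richardson coefficients.
\newblock {\em J. Combin. Theory Ser. A}, 165:44--77, 2019.

\bibitem{Shayman}
M.~A. Shayman.
\newblock Geometry of the algebraic Riccati equation, Parts I and II.
\newblock {\em SIAM J. Control Optim.}, 21:375--394 and 395--409, 1983.

\bibitem{Willems}
J.~C. Willems.
\newblock Least squares stationary optimal control and the algebraic Riccati equation.
\newblock {\em IEEE Trans. Automat. Control}, 16:621--634, 1971.

\bibitem{Zhang}
F.~Zhang, editor.
\newblock {\em The Schur Complement and Its Applications}.
\newblock Springer, New York, 2005.

\bibitem{Zhou}
B.~Zhou.
\newblock On linear quadratic optimal control of discrete-time complex-valued linear systems.
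\newblock arXiv:1709.05033, 2017.

\end{thebibliography}

\end{document}
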